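# Incentivized Bandit Learning at the Tipping Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of online platforms tend to choose items that have been successful before, and the platform must pay to redirect them. We study how much it has to pay in order to learn the best item. For the incentivized bandit model of Zhou, Liu, Dong and Deng, with reinforcement exponent $\alpha>1$, the best known policies obtain $O(\ln T)$ regret with $O(\ln T)$ payment. We show that, when incentives are sufficiently effective, the optimal payment is $\Theta\big((\ln T)^{(\alpha-1)/(2\alpha-1)}\big)$. Our algorithm holds the user population at its unstable balance point and then releases it, so that almost all exploration is unpaid. Its regret comes arbitrarily close to the Lai–Robbins bound. For two arms, we also find the exact incentive strength below which logarithmic payment is unavoidable.

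## 1 Introduction

A marketplace or a content site usually cannot choose what its users consume. They choose for themselves, and they favor items with many positive reviews. Left alone, such a population may settle on an inferior item. The platform can intervene with coupons or promotions, but these cost money.

Zhou et al. [16] formulated this as a multiarmed bandit problem. A user picks an arm with probability proportional to the $\alpha$-th power of its accumulated reward, where $\alpha>1$, and the platform may pay to tilt that choice. The objective is low regret with a total payment that grows slowly in the horizon $T$. They gave two policies with $O(\ln T)$ regret and $O(\ln T)$ payment, and the optimal order of the payment remained undetermined. It is natural to guess that $\ln T$ is optimal. Each inferior arm must be sampled $\Omega(\ln T)$ times, and for users who follow empirical means a logarithmic lower bound on payment is known [15].

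We show that this guess is wrong and find the correct rate. We start from the Balanced Exploration principle of Shah, Blanchet and Johari [14]: under positive externalities, one should favor the lagging arm and keep the population balanced until there is enough evidence. Their algorithm equalizes accumulated rewards. In the present model that takes constant effort, because better arms keep pulling ahead. There is, however, another balance point, at which all arms grow at the same relative rate. It is unstable, but holding the population there only requires cancelling random fluctuations. Moreover, a small early displacement from it determines how many samples each losing arm will eventually receive.

Write $\gamma=(\alpha-1)/(2\alpha-1)$, which is less than $1/2$. We prove the following; see also Table 1.

**Lower bounds.** In Section 4 we show that every consistent policy pays $\Omega(\ln^\gamma T)$ on every instance. We also introduce a measure $\kappa$ of incentive strength, and give conditions on it that force logarithmic payment or linear regret.

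**Suboptimality of standard approaches.** In Section 5 we show that paying throughout exploration costs $\Omega(\ln T)$, and so does every consistent policy that does not know the horizon.

**Optimal algorithm.** In Section 6 we introduce Tipping-Point Exploration (TPE), which needs to know only $\alpha$ and $T$. If $\kappa$ exceeds the ratio of the largest mean to the smallest, TPE pays $O(\ln^\gamma T)$. For $\alpha=2$ this is $O(\ln^{1/3}T)$. Its regret is asymptotically within any prescribed factor above one of the best regret available to a platform with full control.

| | $1\le\kappa<\mu_{\max}/\mu_{\min}$ | $\kappa>\mu_{\max}/\mu_{\min}$ |
|---|---|---|
| Lower bound | $\Omega(\ln T)$ | $\Omega(\ln^\gamma T)$ |
| Policies of [16], under their assumptions | $O(\ln T)$ | $O(\ln T)$ |
| Policies that do not know $T$ | $\Omega(\ln T)$ | $\Omega(\ln T)$ |
| TPE | $O(\ln T)$ | $O(\ln^\gamma T)$ |

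*Table 1: Expected payment of consistent policies. The top left entry is for two arms. The other entries hold for any number of arms.*

## 2 Related work

Bandits with self-reinforcing arrivals were studied in [14], for a platform that selects every arm itself at no cost. The payment problem is due to [16], which is the work closest to ours. Its At-Least-$n$ Explore-Then-Commit policy pays users to follow the reward-equalizing rule of [14]. We use that rule only for a very short warm-up.

Incentivized exploration has mostly been studied for users who maximize estimated reward [7, 9]. For users who follow empirical means, Wang and Huang [15] exhibit instances that require $\Omega(\ln T)$ compensation. Heterogeneous tastes can provide exploration for free [3]. Here the free exploration has a different source: the transient before a monopoly forms.

Without payments our model is a nonlinear urn. Such urns are commonly analyzed by embedding them in continuous-time birth processes [2, 6, 8], and the quantity we balance is the expected time to explosion in that embedding. For two symmetric, uncontrolled bins, Oliveira analyzed the square-root window in which the winner is decided [12]. He also showed that the loser exceeds $k$ balls with probability of order $k^{1-\alpha}$ [13]. The tail bound in our Proposition 1 is a controlled counterpart of Lemma 4 in [13].

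The informal idea of delaying lock-in while information accumulates appears in the economics of competing technologies [1, 4, 5]. The device of estimating an optimal allocation in a warm-up, with a safe fallback, is familiar from asymptotically optimal bandit algorithms such as that of [11].

## 3 Preliminaries

### 3.1 Model

We use the model of [16] with a power feedback function and a constant incentive impact.

**Arms and rewards.** There are $m\ge2$ arms. Arm $a$ gives independent Bernoulli rewards with unknown mean $\mu_a\in(0,1)$, and the best arm $a^*$ is unique. Let $T_a(t)$ and $S_a(t)$ be the numbers of pulls and of unit rewards of arm $a$ in the first $t$ steps. The platform observes every pull and reward. We write $\mathcal F_t$ for the history.

**Self-reinforcing preferences.** Fix $\alpha>1$ and initial biases $\theta_a>0$. Put
$$N_a(t)=S_a(t)+\theta_a,\qquad W(t)=\sum_a N_a(t-1)^\alpha,\qquad \lambda_a(t)=\frac{N_a(t-1)^\alpha}{W(t)}.$$

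**Incentives.** At time $t$ the platform either makes no offer ($J_t=\emptyset$) or pays one unit to offer an arm $J_t$. The user then pulls arm $a$ with probability
$$p_a(t)=\begin{cases}\lambda_a(t), & J_t=\emptyset,\\[2pt] \dfrac{\lambda_a(t)+G\,\mathbb 1(J_t=a)}{1+G}, & J_t\ne\emptyset,\end{cases}$$
where $G>0$ is the impact of an offer. Throughout, we write
$$n=\ln T,\qquad \beta=\alpha-1,\qquad q=\alpha/\beta,\qquad g=G/(1+G).$$
The *incentive strength* is
$$\kappa=\min_{z>0}\frac{1+G+Gz^q}{z}=\alpha(1+G)^{1/\alpha}(G/\beta)^{\beta/\alpha}.\tag{1}$$
We always have $\kappa>G$, so the condition $G>1$ used in [16] implies $\kappa>1$. For $\alpha=2$, $\kappa=2\sqrt{G(1+G)}$.

### 3.2 Regret and payment

Let $\Delta_b=\mu_{a^*}-\mu_b$. The regret and the payment are
$$R_T=\sum_{b\ne a^*}\Delta_bT_b(T),\qquad B_T=|\{t\le T:J_t\neq\emptyset\}|.$$
A policy may be randomized, and may depend on $T$, $\alpha$, $\theta$ and $G$.

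**Definition 1.** A policy is *consistent* if $\mathbb E[R_T]=o(T^\delta)$ for every $\delta>0$ and every vector of means with a unique best arm.

Let $\mathrm{kl}$ be the Bernoulli relative entropy, and put
$$\mathrm{kl}_b=\mathrm{kl}(\mu_b,\mu_{a^*}),\qquad C^*=\sum_{b\ne a^*}\Delta_b/\mathrm{kl}_b.$$
Even with full control of the arms, a consistent policy has $\liminf \mathbb E[R_T]/\ln T\ge C^*$ [10].

### 3.3 The quantity to balance

Define the *distance to monopoly* of arm $a$ by
$$x_a(t)=\frac{\beta}{\mu_a}\sum_{i\ge0}(N_a(t)+i)^{-\alpha}.$$
Comparing the sum with integrals gives
$$N_a(t)-1\le(\mu_ax_a(t))^{-1/\beta}\le N_a(t).\tag{2}$$
Let $\sigma(k)=k^{1/2-\alpha}$. The next result says that, without offers, all distances decrease at the same expected speed. All proofs are deferred to the Appendix.

**Proposition 1.** *Under any policy,*
$$x_a(t)=x_a(0)-K(t)-U_a(t)-Z_a(t),\tag{3}$$
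*where $Z_a$ is a martingale and*
$$K(t)=\beta\sum_{s\le t}\frac{1-g\mathbb 1(J_s\ne\emptyset)}{W(s)},\qquad U_a(t)=\beta g\sum_{s\le t}\frac{\mathbb 1(J_s=a)}{N_a(s-1)^\alpha}.$$
*Further, there is $c>0$ such that for every stopping time $u$ and integer $k\ge1$, on $\{u<\infty,\ S_a(u)\ge k\}$,*
$$\mathbb P\Big(\sup_{t\ge u}|Z_a(t)-Z_a(u)|>z\sigma(k)\ \Big|\ \mathcal F_u\Big)\le3e^{-cz}\qquad(z>0).\tag{4}$$

We call a state in which all $x_a$ are equal a *tipping point*.

## 4 Lower bounds

The exponent $\gamma$ can be read off from Proposition 1. Consistency requires every arm to collect $\Omega(n)$ rewards, so the final distances must agree to within $O(n^{-\beta})$. When two arms have about $k$ rewards each, the noise still to come has size $\sigma(k)$. This exceeds $n^{-\beta}$ until $k$ is of order $n^{2\gamma}$. One offer moves a distance by only $O(k^{-\alpha})$, so cancelling the noise at that scale takes about $\sqrt k=n^\gamma$ offers.

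**Theorem 1.** *Fix any $G>0$, any consistent policy and any instance.*

1. *$\mathbb E[B_T]=\Omega(\ln^\gamma T)$.*
2. *If $\mathbb E[R_T]/\ln T\to C^*$, then $\mathbb E[B_T]/\ln^\gamma T\to\infty$.*

Weak incentives create a second obstacle: an arm that falls behind early may be unable to return to the tipping point. Define
$$\rho_b=\Big(\sum_{a\ne b}(\mu_b/\mu_a)^q\Big)^{1/q}.$$

**Proposition 2.** *Suppose $\kappa\rho_b<1$ for some arm $b$.*

1. *If $b\ne a^*$, every consistent policy has $\mathbb E[B_T]=\Omega(\ln T)$.*
2. *If $b=a^*$, every policy has $\mathbb E[R_T]=\Omega(T)$.*

For two arms, the first case is $\kappa<\mu_{\max}/\mu_{\min}$ and the second is $\kappa<\mu_{\min}/\mu_{\max}$. In particular, no consistent two-armed policy exists when $\kappa<1$.

## 5 Suboptimality of standard approaches

### 5.1 Paying throughout exploration

At-Least-$n$ Explore-Then-Commit [16] makes an offer at every step until each arm has a fixed multiple of $\ln T$ rewards. Its payment is therefore $\Omega(\ln T)$ by construction. A sharper analysis of that policy cannot reach the bound of Theorem 1.

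### 5.2 Policies that do not know the horizon

Anytime methods, such as the usual versions of UCB and Thompson sampling, spread their exploration over the whole horizon. Late samples arrive after the best arm has taken over, so almost all of them must be bought.

**Proposition 3.** *A consistent policy that does not depend on $T$ has $\mathbb E[B_T]=\Omega(\ln T)$ on every instance.*

## 6 Optimal algorithm

Let $\hat\mu_a=S_a/T_a$. By (2), the distance $x_a$ is estimated by the index
$$\hat x_a(t)=\frac{T_a(t)}{S_a(t)^\alpha}=\hat\mu_a(t)^{-\alpha}\,T_a(t)^{-\beta}.\tag{5}$$
Suppose that arm $b$ trails the winner by $d_b$ when offers stop. The winner's index then tends to zero and, up to noise, the index of $b$ tends to $d_b$. By (5), this fixes the total number of pulls of $b$. We therefore balance the shifted indices $\hat x_a-d_a$, with shifts chosen to produce the Lai–Robbins allocation.

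For a vector $y$, let $\operatorname{sp}(y)=\max_ay_a-\min_ay_a$. The confidence interval of arm $a$ is
$$\{p\in[0,1]:\ T_a\,\mathrm{kl}(\hat\mu_a,p)\le n+2\ln T_a\},$$
or $[0,1]$ if $T_a=0$. An arm is *certified* if its interval lies strictly above all the others.

**Definition 2. Tipping-Point Exploration, TPE($\epsilon$).** Let $k_j=2^j\lceil\ln^8n\rceil$, and let $\bar j$ be the largest $j$ with $k_j\le n^{\gamma+1/2}$. Ties are broken arbitrarily.

1. *Warm-up phase.* Offer an arm with the fewest rewards until every arm has at least $k_0$. Let $\hat a$ be the empirically best arm. For $b\ne\hat a$, compute and freeze
$$\ell_b=\hat\mu_b^{-\alpha}\Big(\frac{\mathrm{kl}(\hat\mu_b,\hat\mu_{\hat a})}{n}\Big)^{\beta},\qquad d_b=(1-2\epsilon)\ell_b .$$
Put $d_{\hat a}=0$, $h=\epsilon\min_{b\ne\hat a}\ell_b$ and $\hat y_a(t)=\hat x_a(t)-d_a$.

2. *Balancing phase.* For rounds $j=0,\dots,\bar j$, wait without offers until $\min_aS_a\ge k_j$. If at that time
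$$\operatorname{sp}(\hat y)>h_j:=h-\sqrt{h\,\sigma(k_j)},$$
make a *correction*: fix an arm $f$ minimizing $\hat y$, and for each $a\ne f$ in turn, offer $a$ until $\hat y_a\le\hat y_f$. After round $\bar j$, wait without offers.

   Phases 1 and 2 are stopped at the first time $\tau$ at which one of the following holds:
   - (i) $t=\lceil n^2\rceil$;
   - (ii) $B_t\ge n$;
   - (iii) the warm-up is over, and some $b\ne\hat a$ has $\hat x_b<\ell_b/2$ or $\ell_b\in\{0,\infty\}$.

3. *Verification phase.* While no arm is certified, offer an arm with the fewest pulls.

4. *Commitment phase.* Let $\bar a$ be the arm certified in Phase 3. Offer $\bar a$ whenever $S_{\bar a}<\max_aS_a$, and otherwise make no offer.

The tolerance $h_j$ widens from round to round. Once the remaining noise falls below $h$, this makes further corrections unlikely.

**Theorem 2.** *Suppose $\kappa\ge1$, and let $\epsilon=\epsilon_T$ satisfy $1/\ln\ln T\le\epsilon\le1/10$ for large $T$. Then TPE($\epsilon$) has the following guarantees.*

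1. *On every instance, $\mathbb E[R_T]=O(\ln T)$ and $\mathbb E[B_T]=O(\ln T)$.*
2. *On every instance with $\kappa>\mu_{\max}/\mu_{\min}$,*
$$\mathbb E[R_T]\le(1+O(\epsilon))\,C^*\ln T,\qquad \mathbb E[B_T]=O\big(\epsilon^{-1/(2\alpha-1)}\ln^\gamma T\big).$$

Part 1 shows that TPE is consistent. With $\epsilon$ fixed, Part 2 matches Theorem 1, so the optimal payment is $\Theta(\ln^\gamma T)$. Letting $\epsilon\to0$ attains the constant $C^*$ exactly, at the price of an arbitrarily slowly diverging factor in the payment. By Part 2 of Theorem 1, such a factor is necessary. For two arms, Proposition 2 shows that neither threshold on $\kappa$ can be lowered.

## 7 Discussion and conclusions

Our results suggest three lessons for platforms whose users follow popularity.

1. The payment needed for learning can be much smaller than the number of exploratory samples.
2. Balance is cheap to maintain when it is defined by distance to monopoly, since only fluctuations then need correcting.
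3. The money should be spent early. Under TPE the expected payment is dominated by the period in which each arm has about $\ln^{2\gamma}T$ rewards, well before the best arm can be certified.

Some questions remain. TPE uses the value of $\alpha$, which the policies of [16] do not need, and we have treated only power feedback with constant $G$. For two arms we leave open the boundary $\kappa=\mu_{\max}/\mu_{\min}$. For more arms, there is a range of $\kappa$ between the conditions of Proposition 2 and Theorem 2 in which we do not know the optimal payment.

## 8 Appendix

Positive constants $c,C$ depend only on $m,\mu,\theta,\alpha,G$ and may change from line to line. The horizon $T$ is taken large. We write $[V]_u^v=V(v)-V(u)$. The rewards of each arm are read from a fixed i.i.d. sequence, and policies are continued past $T$ when convenient.

### 8.1 Proof of Proposition 1

Let $\chi_a(s)=S_a(s)-S_a(s-1)$ and $w_a(s)=(\beta/\mu_a)N_a(s-1)^{-\alpha}$. At step $s$, the distance $x_a$ decreases by $w_a(s)\chi_a(s)$. The conditional mean of this decrease is $\beta p_a(s)N_a(s-1)^{-\alpha}$, which is the increment of $K+U_a$. Hence (3) holds with
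$$Z_a(t)=\sum_{s\le t}w_a(s)\big(\chi_a(s)-\mu_ap_a(s)\big).$$

For (4), put $v^2=(\beta/\mu_a)^2\sum_{i\ge k}i^{-2\alpha}\le C\sigma(k)^2$. On every path with $S_a(u)\ge k$, we have $w_a(s)\le v$ for $s>u$, and $\sum_{s>u}w_a(s)^2\chi_a(s)\le v^2$. For $\eta=\pm1/(2v)$, the process
$$M_t=\prod_{u<s\le t}\big(1+\eta w_a(s)\chi_a(s)\big)e^{-\eta w_a(s)\mu_ap_a(s)}$$
is a nonnegative supermartingale, because $1+z\le e^z$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we have $\ln M_t\ge\eta[Z_a]_u^t-1/4$. Ville's inequality, applied for both signs, gives
$$\mathbb P\big(\sup_{t\ge u}|[Z_a]_u^t|>zv\mid\mathcal F_u\big)\le2e^{1/4-z/2}.$$
This implies (4). ∎

We record a consequence for later use. Let $\xi(k)$ be the smallest number $\xi\ge1$ such that, for all arms $a$ and times $u\le v$ with $S_a(u)\ge k$,
$$|[Z_a]_u^v|\le\xi\sigma(k),\qquad|\hat x_a(u)-x_a(u)|\le\xi\sigma(k),\qquad|\hat\mu_a(u)-\mu_a|\le\xi/\sqrt k.\tag{6}$$

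**Lemma 1.** *Under any policy, $\mathbb P(\xi(k)>z)\le Ce^{-cz}$ for all $k\ge1$ and $z>0$.*

*Proof.* For the first inequality in (6), apply (4) at the time of the $k$-th reward of $a$ and use the triangle inequality.

Let $\Sigma_s$ be the number of pulls of $a$ needed for $s$ rewards. It is a sum of i.i.d. geometric variables, so $\Sigma_s/s$ is a reverse martingale. Doob's inequality gives, for small $c$,
$$\mathbb P\Big(\sup_{s\ge k}\Big|\frac{\Sigma_s}{s}-\frac1{\mu_a}\Big|>\frac z{\sqrt k}\Big)\le e^{-cz}\,\mathbb E\,e^{c|\Sigma_k-k/\mu_a|/\sqrt k}\le Ce^{-cz}.$$
When $S_a=s$, we have $\Sigma_s\le T_a<\Sigma_{s+1}$. A tail bound of the same form therefore holds for the supremum of $|T_a/S_a-1/\mu_a|$ over times with $S_a\ge k$. This quantity dominates $|\hat\mu_a-\mu_a|$. By (2), we also have
$$|\hat x_a-x_a|\le k^{-\beta}|T_a/S_a-1/\mu_a|+Ck^{-\alpha}.$$
A union bound over the arms completes the proof. ∎

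### 8.2 Proof of Theorem 1

The first step is the change of measure of Lai and Robbins [10]. We include it because our policies may depend on $T$.

**Lemma 2.** *For a consistent policy, $b\ne a^*$ and $\delta\in(0,1)$,*
$$\mathbb P\big(T_b(T)\le(1-\delta)n/\mathrm{kl}_b\big)\to0.$$
*Consequently, $\mathbb P(\min_aS_a(T)\ge cn)\to1$.*

*Proof.* Call the displayed event $E$. Replace $\mu_b$ by $\mu_b'\in(\mu_{a^*},1)$ with $\mathrm{kl}(\mu_b,\mu_b')\le(1+\delta)\mathrm{kl}_b$, and let $\mathbb P'$ be the resulting law. Consistency and Markov's inequality give $\mathbb P'(E)=O(T^{-1+\delta^2/4})$.

Given the history, the laws of the offer and the pull do not depend on the means. So $\ln(d\mathbb P/d\mathbb P')$ is a sum over the observed rewards of $b$. By the strong law, it is at most $(1-\delta^2/2)n$ on $E$, outside an event of vanishing $\mathbb P$-probability. Hence $\mathbb P(E)\le o(1)+T^{1-\delta^2/2}\,\mathbb P'(E)\to0$.

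The last claim follows from the strong law and the fact that $\mathbb P(T_{a^*}(T)\ge T/2)\to1$. ∎

Fix $b\ne a^*$. Suppose that, for a constant $\zeta>0$ and deterministic numbers $d_T$,
$$\mathbb P\big(|x_b(T)-x_{a^*}(T)-d_T|\le\zeta n^{-\beta}\big)\to1.\tag{7}$$
We show that this implies
$$\liminf_{T\to\infty}\mathbb E[B_T]/n^\gamma\ge c\,\zeta^{-1/(2\alpha-1)},\tag{8}$$
with $c$ independent of $\zeta$.

Let $k=o(n)$ be a positive integer, to be chosen below. Let $u$ be the first time at which both $b$ and $a^*$ have at least $k$ rewards, or $T$ if that is earlier. Put
$$D=x_b(u)-x_{a^*}(u)-d_T,\qquad Y=[Z_b-Z_{a^*}]_u^T .$$
By Lemma 2, the event $E=\{\min_aS_a(T)\ge2k\}$ has probability tending to one. So does $E'=\{\mathbb P(E\mid\mathcal F_u)\ge1/2\}$. On $E'$ we have $u<T$, and one of the two arms, say $a$, has exactly $k$ rewards at time $u$.

Two arms cannot be rewarded in the same step, so $\chi_b(s)$ and $\chi_{a^*}(s)$ have nonpositive conditional covariance. Each increment of $Z_b-Z_{a^*}$ therefore has conditional variance at least $(1-\mu_a)w_a(s)^2\mu_ap_a(s)$. Thus, on $E'$,
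$$\mathbb E[Y^2\mid\mathcal F_u]\ge(1-\mu_a)\,\mathbb E\Big[\sum_{u<s\le T}w_a(s)^2\chi_a(s)\ \Big|\ \mathcal F_u\Big]\ge c\,\sigma(k)^2 .$$
The last step holds because, on $E$, the sum has $k$ terms of size at least $ck^{-2\alpha}$.

We also have $\mathbb E[Y\mid\mathcal F_u]=0$, and $\mathbb E[Y^4\mid\mathcal F_u]\le C\sigma(k)^4$ by (4). So $(D-Y)^2$ has conditional mean at least $D^2+c\sigma(k)^2$ and conditional second moment at most $C(D^2+\sigma(k)^2)^2$. The Paley–Zygmund inequality gives a constant $c_0>0$, independent of $k$, such that for large $T$,
$$\mathbb P\big(E'\cap\{|D-Y|\ge c_0\sigma(k)\}\big)\ge c_0 .$$
On the other hand, (3) shows that on $E'$,
$$|D-Y|\le|x_b(T)-x_{a^*}(T)-d_T|+\beta k^{-\alpha}B_T .$$

Choose the largest $k$ with $c_0\sigma(k)\ge2\zeta n^{-\beta}$. Then $\sqrt k\sim(c_0/(2\zeta))^{1/(2\alpha-1)}n^\gamma$, so indeed $k=o(n)$. By (7), we have $B_T\ge c_0\sqrt k/(2\beta)$ with probability at least $c_0-o(1)$. This proves (8).

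For Part 1, Lemma 2 and (2) give (7) with $d_T=0$ and some $\zeta$.

For Part 2, Lemma 2 and $\mathbb E[R_T]/n\to C^*$ together force $T_b(T)/n\to1/\mathrm{kl}_b$ in probability. Hence $n^\beta x_b(T)$ converges in probability to a constant, while $n^\beta x_{a^*}(T)\to0$. So (7) holds for every $\zeta>0$, and (8) gives the claim. ∎

### 8.3 Proof of Proposition 2

Let $\Psi(r)=1+G+G(\rho_br)^q$. By (1), $\min_{r>0}\Psi(r)/r=\kappa\rho_b<1$. We can therefore fix $1<r_0<r_1$ with $\Psi(r_1)<r_0$. Put
$$r(t)=x_b(t)\big/\min_{a\ne b}x_a(t).$$
We first show that, for a large constant $k$,
$$r(t)\ge r_0\quad\text{for all }t\ge k\tag{9}$$
on an event whose probability is bounded below uniformly over policies and horizons.

With probability at least some $c(k)>0$, the first $k$ users all pull one fixed arm other than $b$ and are all rewarded. Then $r(k)\ge r_1$ if $k$ is large. Condition on this start. For each arm $a$ and integer $i\ge\sqrt k$, apply (4) with $z=i^{1/4}$ at the first time $t\ge k$ with $S_a(t)\ge i$. By a union bound, with conditional probability at least $1/2$,
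$$|[Z_a]_u^v|\le C\,S_a(u)^{-1/4}x_a(u)\quad\text{whenever }k\le u\le v\text{ and }S_a(u)\ge\sqrt k.\tag{10}$$
We work on this event.

Suppose that (9) first fails at time $v$. Choose $u\in(k,v]$ such that $r(u-1)\ge r_1$ and $r(t)<r_1$ on $[u,v]$. Let $a\ne b$ minimize $x_a(u)$. By (2), both $S_a(u)$ and $S_b(u)$ are at least $ck$. In the rest of this argument, $o(1)$ refers to $k\to\infty$.

One reward changes $x_b$ by a factor $1-o(1)$, so $r(u)\ge r_1-o(1)$. At each step in $(u,v]$, by (2), the ratio of the increment of $K+U_b$ to that of $K$ is at most
$$1+G+G\sum_{a'\ne b}(N_{a'}/N_b)^\alpha\le\Psi(r_1)+o(1)\le r_0 .$$
Equations (3) and (10) now give
$$x_b(v)-r_0x_a(v)\ge(r_1-r_0-o(1))\,x_a(u)>0 .$$
This contradicts $r(v)<r_0$ and proves (9). From now on $k$ is fixed, and $o(1)$ refers to $T\to\infty$.

*Part 1.* By Lemma 2, $S_b(T)\ge L:=\lfloor cn\rfloor$ with probability tending to one. Fix $\delta>0$ with $\delta^\beta<1-1/r_0$. Let $u$ be the time at which $S_b$ reaches $\lfloor\delta L\rfloor$, and let $a\neq b$ minimize $x_a(u)$. Since $x_a(T)\ge0$, equations (3), (9) and (10) give
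$$[K]_u^T\le(1+o(1))\,x_a(u)\le(1+o(1))\,x_b(u)/r_0 .$$
Hence
$$[U_b]_u^T\ge\big(1-\delta^\beta-1/r_0-o(1)\big)x_b(u)\ge cn^{-\beta}.$$
Each offer after $u$ adds at most $Cn^{-\alpha}$ to $U_b$. So $B_T\ge cn$ with probability bounded away from zero.

*Part 2.* By (2) and (9), $S_{a^*}(T)\le C(1+\max_{a\ne a^*}S_a(T))$. The total reward is at least $\mu_{\min}T/2$ with probability tending to one. So the suboptimal arms are pulled $\Omega(T)$ times with probability bounded away from zero. ∎

### 8.4 Proof of Proposition 3

The policy defines a single infinite process. Fix $0<\delta<1-1/\alpha$. Consistency and Markov's inequality give
$$\mathbb P\Big(\sum_{b\ne a^*}T_b(t)>t^\delta\Big)=O(t^{-\delta/2}).$$
Apply the Borel–Cantelli lemma along $t=2^i$ and use monotonicity. Almost surely, $T_b(t)=O(t^\delta)$ for every $b\ne a^*$, and hence $S_{a^*}(t)/t\to\mu_{a^*}$.

It follows that $\lambda_b(t)=O(t^{-\alpha(1-\delta)})$, which is summable. By the conditional Borel–Cantelli lemma, the number $M$ of pulls of $b$ at steps without an offer is almost surely finite. Since $B_T\ge T_b(T)-M$, Lemma 2 completes the proof. ∎

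### 8.5 Proof of Theorem 2

We use two lemmas, which are proved in Section 8.6. The first concerns Phases 1 and 2.

**Lemma 3.** *With probability $1-O(n^{-3})$, $\sum_{b\ne a^*}T_b(\tau)\le Cn$. If $\kappa>\mu_{\max}/\mu_{\min}$, then in addition*
$$\mathbb E[B_\tau]=O(\epsilon^{-1/(2\alpha-1)}n^\gamma),$$
*and the following event $\mathcal S\in\mathcal F_\tau$ has probability $1-O(n^{-3})$: arm $a^*$ is certified at time $\tau$, $S_{a^*}(\tau)\ge cn^2$, and $T_b(\tau)\le(1+C\epsilon)n/\mathrm{kl}_b$ for all $b\ne a^*$.*

The second concerns Phase 4.

**Lemma 4.** *Suppose $\kappa\ge1$, and that Phase 4 runs forever with $\bar a=a^*$ from a stopping time $u$. Let $M_b=\max(N_b(u),C)$ for a suitable constant $C$. Then, for each $b\ne a^*$,*
$$\mathbb E[N_b(\infty)^2\mid\mathcal F_u]\le M_b^2\exp\Big(C\Big(\frac{M_b}{M_b+N_{a^*}(u)}\Big)^\beta\Big).$$
*The conditional expected number of offers after $u$ is at most $C\sum_{b\ne a^*}\min\big(M_b,\,M_b^2/S_{a^*}(u)\big)$.*

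Let $\mathcal C$ be the event that all confidence intervals contain the true means at all times. Chernoff's bound gives
$$\mathbb P(\mathcal C^c)\le m\sum_{i\ge1}2e^{-n}i^{-2}\le4m/T.$$
So $\mathcal C^c$ contributes $O(1)$ to the expected regret and payment.

On $\mathcal C$, only $a^*$ can be certified. By Pinsker's inequality, it is certified once every arm has $C'n$ pulls, for a suitable constant $C'$. Let $D$ count the steps of Phase 3 at which some arm has fewer pulls than this. At each such step the offered arm is pulled with probability at least $g$, so $\mathbb E[D\mid\mathcal F_\tau]\le Cn$. On $\mathcal C$, Phase 3 lasts exactly $D$ steps.

Apply Lemma 4 on the event that Phase 3 lasts $D$ steps and certifies $a^*$. This event is determined at the start of Phase 4. The expected number of later pulls of $b$ equals the expected number of its later rewards divided by $\mu_b$. Hence, for every $E\in\mathcal F_\tau$,
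$$\mathbb E\big[(R_T+B_T-B_\tau)\mathbb 1_E\big]\le C\,\mathbb E\Big[\Big(n+\sum_{b\ne a^*}T_b(\tau)\Big)\mathbb 1_E\Big]+C.\tag{11}$$

For Part 1, take $E$ to be the whole space. The result follows from Lemma 3, since $\tau\le\lceil n^2\rceil$ and $B_\tau\le n+1$.

For Part 2, take $E=\mathcal S^c$, for which the right side of (11) is $O(1)$. On $\mathcal S$, Phase 3 is empty, $M_b=O(n)$ and $S_{a^*}(\tau)\ge cn^2$. Lemma 4 then bounds the expected number of later offers by $O(1)$. Together with Jensen's inequality, it bounds the expected number of later suboptimal pulls by $O(1+n^{1-\beta})=o(\epsilon n)$. Adding the bounds of Lemma 3 proves the theorem. ∎

### 8.6 Proofs of the lemmas used for Theorem 2

#### Proof of Lemma 3

We analyze the policy that runs Phases 1 and 2 forever, ignoring the stopping rule. (If some $\ell_b\in\{0,\infty\}$, it makes no further offers.) This policy agrees with TPE up to time $\tau$.

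Let $\mathcal G$ be the event that the warm-up lasts at most $2mk_0/(g\mu_{\min})$ steps and that $\xi(k_j)\le\ln^2n$ for all $j\le\bar j$. Each warm-up step rewards the offered arm with probability at least $g\mu_{\min}$, and $\bar j=O(\ln n)$. So Chernoff's bound and Lemma 1 give $\mathbb P(\mathcal G^c)=O(n^{-3})$. We work on $\mathcal G$. All $o(\cdot)$ terms below are uniform over $\mathcal G$ and over $j$.

By (6), from the end of the warm-up onwards,
$$|\hat\mu_a-\mu_a|\le\ln^{-2}n=o(\epsilon),\qquad\text{and hence}\qquad t\le C\sum_aS_a(t).\tag{12}$$
It follows that
$$\hat a=a^*,\qquad \ell_b=(1+o(\epsilon))\,\mu_b^{-\alpha}(\mathrm{kl}_b/n)^\beta,\qquad h=\Theta(\epsilon n^{-\beta}).\tag{13}$$
By (5), rule (iii) ensures that $T_b(\tau)\le Cn$ for $b\ne a^*$. This proves the first claim.

Now assume $\kappa>\mu_{\max}/\mu_{\min}$. Put $y_a=x_a-d_a$, $\sigma_j=\sigma(k_j)$ and $\eta_j=\xi(k_j)\sigma_j$. Since $\ln^8 n\le k_j\le n^{\gamma+1/2}=o(n)$,
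$$\eta_j+h+\max_ad_a=o(k_j^{-\beta}).\tag{14}$$
Let $u_j$ be the time of the test in round $j$. Let $v_j$ be the end of its correction, with $v_j=u_j$ if there is none. Put $u_{\bar j+1}=\infty$.

**Step 1: the effect of one round.** Suppose round $j$ makes a correction with reference arm $f$. Let $V_a(t)=[U_a]_{u_j}^t$, so that $V_f=0$ until the next round. By (3) and (6), for $u_j\le t\le u_{j+1}$,
$$\big|\,y_a(t)-y_f(t)-\big(y_a(u_j)-y_f(u_j)\big)+V_a(t)\,\big|\le2\eta_j .$$
Arm $a$ is offered only when $y_a-y_f\ge-2\eta_j$. One offer adds at most $\beta k_j^{-\alpha}\le\beta\eta_j$ to $V_a$. Also, $y_a(u_j)-y_f(u_j)\ge-2\eta_j$ by the choice of $f$. Therefore $V_a(t)\le y_a(u_j)-y_f(u_j)+C\eta_j$ throughout, which gives
$$V_a(t)\le\operatorname{sp}(y(u_j))+C\eta_j,\qquad -C\eta_j\le y_a(t)-y_f(t)\le\operatorname{sp}(y(u_j))+2\eta_j .\tag{15}$$

When the turn of $a$ ends we have $y_a-y_f\le2\eta_j$, and this difference stays at most $4\eta_j$ until $u_{j+1}$. If instead there is no correction, then $\operatorname{sp}(y(u_j))\le h_j+2\eta_j$, and each difference $y_a-y_b$ subsequently moves by at most $2\eta_j$. In both cases,
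$$\operatorname{sp}(y(t)),\ \operatorname{sp}(\hat y(t))\le\max(h_j,0)+C\eta_j\qquad(v_j\le t\le u_{j+1}).\tag{16}$$

**Step 2: round 0 ends by time $Ck_0$.** Fix $\delta>0$ with $\kappa\mu_{\min}/\mu_{\max}>1+\delta$. Suppose the turn of arm $a$ starts at a time $u\le Ck_0$, as the first turn does. All distances at time $u$ are then $\Theta(k_0^{-\beta})$. Define
$$X_a(t)=x_a(u)-[K+U_a]_u^t,\qquad X_f(t)=x_f(u)-[K]_u^t .$$
During the turn these differ from $x_a(t)$ and $x_f(t)$ by at most $\eta_0=o(k_0^{-\beta})$. Choose a constant $c_1>0$ such that
$$c_1k_0^{-\beta}<X_f(u)\Big(\frac{X_f(u)}{3X_a(u)}\Big)^{1/\delta}\quad\text{and}\quad c_1k_0^{-\beta}<X_f(u).\tag{17}$$

Consider a step of the turn that starts with $X_f\ge c_1k_0^{-\beta}$. Since $\hat y_a>\hat y_f$, (14) gives $X_a\ge X_f/2$. Put $z=(N_f/N_a)^\beta$. By (1) and (2), the ratio of the decrement of $X_a$ to that of $X_f$ is
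$$1+\frac{GW}{N_a^\alpha}\ \ge\ 1+G+Gz^q\ \ge\ \kappa z\ =\ (1+o(1))\,\kappa\,\frac{\mu_aX_a}{\mu_fX_f}\ \ge\ (1+\delta)\frac{X_a}{X_f}.$$
So the relative decrement of $X_a$ is at least $1+\delta$ times that of $X_f$. Both relative decrements are $O(1/k_0)$. Since $1-(1+\delta)s\le(1-s)^{1+\delta}$ for $s\in[0,1]$, the quantity $X_a/X_f^{1+\delta}$ does not increase in this step. After the step we still have $X_a\ge X_f/3$.

By induction and (17), these two facts keep $X_f$ above $c_1k_0^{-\beta}$ for the whole turn. Then (14) and (15) show that all distances remain at least $ck_0^{-\beta}$, so all reward counts remain $O(k_0)$. By (12), the turn ends by time $O(k_0)$. Repeating this for the $m-1$ turns gives $v_0\le C_0k_0$ for a constant $C_0\ge2$.

**Step 3: the length of later corrections.** We show by induction that round $j$ ends, with $\min_aS_a(v_j)\le C_0k_j$. Let $j\ge1$ and $\xi_j=\xi(k_{j-1})+\xi(k_j)$. By (15) and (16), from $v_{j-1}$ until the end of round $j$,
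$$\operatorname{sp}(y)\le h+C\xi_j\sigma_j,\qquad\text{and so}\qquad \operatorname{sp}(x)=o(k_j^{-\beta}).$$
As long as $\min_aS_a\le C_0k_j$, it follows from (2) that all reward counts are $O(k_j)$. By (12), the wait therefore ends, and
$$\min_aS_a(u_j)\le\max(k_j,C_0k_{j-1})\le C_0k_j/2 .$$

During the first $k_j$ steps of a correction, we still have $\min_aS_a\le C_0k_j$. Each of these steps thus adds at least $ck_j^{-\alpha}$ to $\sum_aV_a$. By (15), the number of such steps is at most $Ck_j^\alpha(h+\xi_j\sigma_j)=o(k_j)$. Hence the correction ends within $k_j$ steps. This completes the induction and shows that
$$v_j-u_j\le Ck_j^\alpha(h+\xi_j\sigma_j).\tag{18}$$

**Step 4: the expected payment.** We claim that a correction in round $j\ge1$ implies
$$h\le C\xi_j^2\sigma_j.\tag{19}$$
This is immediate if $h\le\sigma_{j-1}$. Otherwise $h_{j-1}>0$, and (16) shows that a correction requires
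$$C\xi_j\sigma_j>h_j-h_{j-1}=\sqrt h\,\big(\sqrt{\sigma_{j-1}}-\sqrt{\sigma_j}\big)=c\sqrt{h\sigma_j},$$
which again gives (19).

Let $\underline h=c\epsilon n^{-\beta}$ be the deterministic lower bound on $h$ from (13). Combining (18), (19) and Lemma 1,
$$\mathbb E\big[(v_j-u_j)\mathbb 1_{\mathcal G}\big]\le C\sqrt{k_j}\;\mathbb E\big[\xi_j^2\,\mathbb 1(C\xi_j^2\sigma_j\ge\underline h)\big]\le C\sqrt{k_j}\,\min\big(1,\sigma_j/\underline h\big).$$
The sequence $\sqrt{k_j}$ increases geometrically, and $\sqrt{k_j}\,\sigma_j=k_j^{-\beta}$ decreases geometrically. The sum over $j$ is therefore $O(\sqrt{k})$, where $k$ solves $\sigma(k)=\underline h$. This is $O(\epsilon^{-1/(2\alpha-1)}n^\gamma)$.

The warm-up and round 0 cost $O(\ln^8n)$. Off $\mathcal G$, we have $B_\tau\le n+1$. The bound on $\mathbb E[B_\tau]$ follows.

**Step 5: the state at time $\tau$.** By Step 3 and (12), $v_{\bar j}=O(k_{\bar j})=o(n)$. So no stopping rule applies up to time $v_{\bar j}$, and rule (ii) never applies.

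The choice of $\bar j$ gives $\sigma_{\bar j}=\Theta(n^{-\beta-1/4})$, so $\eta_{\bar j}=o(\epsilon n^{-\beta})$. By (16), for all $t\ge v_{\bar j}$ and $b\ne a^*$,
$$\big|\hat x_b(t)-\hat x_{a^*}(t)-(1-2\epsilon)\ell_b\big|\le(\epsilon+o(\epsilon))\,\ell_b .\tag{20}$$
In particular, $\hat x_b\ge(1-4\epsilon)\ell_b>\ell_b/2$. So rule (iii) never applies, and $\tau=\lceil n^2\rceil$. By (5), (12) and (13), the same inequality gives $T_b(\tau)\le(1+C\epsilon)n/\mathrm{kl}_b$.

It follows that $T_{a^*}(\tau)\ge n^2/2$, $S_{a^*}(\tau)\ge cn^2$ and $\hat x_{a^*}(\tau)=O(n^{-2\beta})$. The other side of (20) now gives $\hat x_b(\tau)\le(1-\epsilon/2)\ell_b$, and therefore
$$T_b(\tau)\ge(1+c\epsilon)\,n/\mathrm{kl}_b .$$

By Pinsker's inequality and (12), the lower endpoint $p$ of the interval of $a^*$ satisfies $|p-\mu_{a^*}|=o(\epsilon)$. So $\hat\mu_b<p$ and, since $\epsilon\ge1/\ln n$,
$$T_b(\tau)\,\mathrm{kl}(\hat\mu_b,p)\ge(1+c\epsilon-o(\epsilon))\,n>n+2\ln T_b(\tau).$$
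Thus $a^*$ is certified at time $\tau$, and $\mathcal S$ holds on $\mathcal G$. ∎

#### Proof of Lemma 4

Fix $b\ne a^*$. Put $\nu=\mu_{a^*}/\mu_b>1$ and $r=N_{a^*}/N_b$. The ratio of the expected relative growth rates of the two arms in the next step is
$$Q=\frac{\mu_{a^*}p_{a^*}/N_{a^*}}{\mu_bp_b/N_b}.$$
Without an offer, $Q=\nu r^\beta$, and $r\ge1-\theta_b/N_b$ because $S_{a^*}\ge S_b$. With an offer, (1) applied to $z=r^{-\beta}$ gives
$$Q\ge\nu\big((1+G)r^\beta+G/r\big)\ge\nu\kappa\ge\nu .$$
So there are $\delta>0$ and $N_0$ such that, in both cases, $N_b\ge N_0$ implies
$$Q\ge1+2\delta\qquad\text{and}\qquad Q\ge c\,(1+r)^\alpha/r .$$

For a constant $\Lambda>0$, define
$$\psi=\ln N_b+\Lambda(1+r)^{-\beta},\qquad \varphi=\Lambda\beta\,r(1+r)^{-\alpha}.$$
The two bounds on $Q$ say that $\varphi Q\ge(1+2\delta)\varphi$ and $\varphi Q\ge c\Lambda\beta$. Take their convex combination with weight $(1+\delta)/(1+2\delta)$ on the first. For large $\Lambda$ this yields
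$$\varphi Q\ge(1+\delta)(1+\varphi).\tag{21}$$

The partial derivatives of $\psi$ are
$$\frac{\partial\psi}{\partial N_b}=\frac{1+\varphi}{N_b},\qquad\frac{\partial\psi}{\partial N_{a^*}}=-\frac{\varphi}{N_{a^*}}=-\frac{\Lambda\beta(1+r)^{-\alpha}}{N_b}.$$
Both are $O(1/N_b)$. Each changes by a factor $1+O(1/N_b)$ when its own variable increases by at most one, uniformly in $r$. The expected relative change of $e^{2\psi}$ in one step is therefore
$$\frac{2\mu_bp_b}{N_b}\Big[\big(1+O(1/N_b)\big)(1+\varphi)-\big(1+O(1/N_b)\big)\varphi Q\Big].$$
By (21), after enlarging $N_0$, this is nonpositive whenever $N_b\ge N_0$.

Take $M_b=\max(N_b(u),N_0+1)$. If $N_b$ never reaches $N_0$, then $N_b(\infty)\le M_b$. From the first time at or after $u$ at which $N_b\ge N_0$, the process $e^{2\psi}$ is a supermartingale that dominates $N_b^2$. At that time $N_b\le M_b$ and $N_{a^*}\ge N_{a^*}(u)$. Since $\psi$ increases in $N_b$ and decreases in $N_{a^*}$, monotone convergence gives the first claim.

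Finally, each offer produces a reward for $a^*$ with probability at least $g\mu_{a^*}$. Offers are made only when $S_{a^*}<\max_{b\ne a^*}S_b$. So the number of rewards of $a^*$ at steps with an offer is at most
$$\Big(\max_{b\ne a^*}S_b(\infty)-S_{a^*}(u)\Big)_+\le\sum_{b\ne a^*}\min\Big(N_b(\infty),\ \frac{N_b(\infty)^2}{S_{a^*}(u)}\Big).$$
Taking conditional expectations and using the first claim proves the second. ∎
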